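# EMPIRICAL BAYES ESTIMATION FROM PAST PARAMETERS: THE MINIMAX REGRET, WITHIN A LOGARITHM, FOR BOUNDED ESTIMANDS AND ANY KNOWN DOMINATED MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional density of X given θ is known, the prior is arbitrary and unknown, and n past pairs (θ_i, X_i) are observed. We consider squared error estimation of a bounded function of θ. For every such model, under routine measurability assumptions, the minimax regret lies between cΦ_n and CΦ_n log(e/Φ_n). Here Φ_n is the largest value over priors of an explicit moment of one pair (θ, X), and c and C are absolute constants. Neither bound can be improved in general. This gives a necessary and sufficient condition for the Bayes rule to be estimable uniformly over all priors. No smoothness is assumed, and θ and X may be infinite dimensional. The Bayes rule of the empirical prior can fail when the condition holds. For a real parameter with monotone likelihood ratio, however, its regret is at most 4/(n+1) times the mean squared range of n+1 parameters, for every prior with finite variance.

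## Introduction and Model.

Spiegelman (1977) estimated the Bayes rule E[θ|X] from past pairs by window averages, and bounded the error without pointwise smoothness. His report closes with several problems. One asks about Banach valued X. Another, due to G. Meeden, asks how much is gained over the setting of Robbins (1956), where the law of X given θ is known and only the X_i are seen. We study Meeden's question in the following form. The known law is retained, the θ_i are revealed, and we ask how small the regret becomes.

Let θ take values in a standard Borel space Θ. Let X take values in a space with a countably generated σ-field, such as a separable Banach space. Given θ, X has a known, jointly measurable density f(x|θ) with respect to a σ-finite measure dx. The estimand y = y(θ) is measurable. Except in Section 3, its values lie in a closed convex subset K of a separable Hilbert space, and K has diameter at most 1.

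A rule δ(x) with values in K has risk R_G(δ) = E|y(θ) − δ(X)|² under the prior G. Write f_G for the marginal density of X and δ_G for the Bayes rule. A procedure δ_n, possibly randomized, is computed from n independent copies of (θ, X). Its regret is

$$E R_G(\delta_n)-R_G(\delta_G)=E|\delta_n(X)-\delta_G(X)|^2 .$$

Let r_n be the infimum over procedures of the supremum of the regret over all priors. For real m > 0 define

$$\Phi_m(G)=E\,\frac{|y(\theta)-\delta_G(X)|^2}{1+m/\Lambda},\qquad \Lambda=\frac{f(X|\theta)}{f_G(X)},\qquad \Phi_m=\sup_G\Phi_m(G).$$

Our main result is that in every such model

$$\Phi_n/1500\ \le\ r_n\ \le\ C\,\Phi_n\log(e/\Phi_n).$$

The quantity Φ_n resembles the variance term of Spiegelman's inequality, with 1/Λ in place of the probability of a window. There is no bias term. The procedure giving the upper bound is defined by two convex minimax problems, and we make no claim about the cost of computing it.

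The closest earlier work concerns either a particular model or a particular procedure. For normal noise, estimating δ_G from the θ_i is the score estimation problem of diffusion models. Rates for it are given by Wibisono, Wu and Yang (2024), Zhang, Yin, Liang and Liu (2024), and Dou, Kotekal, Xu and Zhou (2024). In Robbins' setting, the minimax regret for a bounded normal mean has order n⁻¹(log n/log log n)², by Polyanskiy and Wu (2021) and Chen and Wu (2026).

For general models, the Bayes rule of the empirical prior is a self-normalized importance sampling estimate. Agapiou et al. (2017) and Chatterjee and Diaconis (2018) control its error through moments and tails of the likelihood ratio. Bounds for that rule cannot determine r_n, since its maximum regret may stay above 1/8 while r_n → 0 (Example 2). For abstract learning problems, Shalev-Shwartz et al. (2010) characterize learnability by the existence of a stable procedure that nearly minimizes the empirical risk. Our criterion involves only the law of one pair, and it also gives the rate. We know of no earlier determination of r_n for general models.

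The proofs use several standard devices: Lindeberg's replacement method, symmetrization, the Dirichlet process, and the leave-one-out comparison used, for example, by Forster and Warmuth (2002).

## Section 2. Results for general models.

The letter C denotes absolute constants, and 0/0 = 0. Most calculations are made at a fixed x, and we write ℓ = ℓ(θ) = f(x|θ). For a finite measure μ on Θ let μ[h] = ∫h dμ, let ‖μ‖ be its mass, and put

$$\delta_\mu=\frac{\mu[\ell y]}{\mu[\ell]},\qquad B_x(\mu)=\mu[\ell\,|y-\delta_\mu|^2],\qquad \varphi_x(\mu)=\mu\Big[\frac{\ell^2|y-\delta_\mu|^2}{\ell+\mu[\ell]}\Big].$$

If μ[ℓ] = 0, then δ_μ may be any point of K. Null sets of x on which μ[ℓ] = ∞ are ignored. Let B(μ) and φ(μ) be the integrals of B_x(μ) and φ_x(μ) over x. Then B(G) is the Bayes risk and φ(mG) = mΦ_m(G).

Clearly Φ_m ≤ 1/2, Φ_m is nonincreasing in m, and mΦ_m is nondecreasing. Hence for all μ and m

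$$\varphi(\mu)\le(\|\mu\|\vee m)\,\Phi_m. \tag{1}$$

Let ε_θ be the unit mass at θ. The updating formula for a weighted sum of squares is

$$B_x(\mu+\varepsilon_\theta)-B_x(\mu)=\ell|y-\delta_\mu|^2-\frac{\ell^2|y-\delta_\mu|^2}{\ell+\mu[\ell]} . \tag{2}$$

If ν is the counting measure of a sample of parameters, we call δ_ν the plug-in rule. It is a window estimate whose window is the likelihood.

Two published facts are used repeatedly.

*Mecke's formula* (Last and Penrose (2017), Theorem 4.1). If ν is a Poisson process with intensity mG and h ≥ 0, then E∫h(θ, ν)ν(dθ) = mE∫h(θ, ν+ε_θ)G(dθ).

*The minimax theorem* (Fan (1953)). Let a range over a compact convex set and z over a convex set. If a real function h(a, z) is convex and lower semicontinuous in a and concave in z, then min_a sup_z h = sup_z min_a h.

We apply the second fact to the set of rules and to the set of measurable functions with values in [0,1]. Both are weakly compact in L² of a probability measure equivalent to dx. Our convex functionals on them are norm continuous by dominated convergence, and hence weakly lower semicontinuous.

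For a Poisson process ν with intensity mG, put

$$T=\nu[\ell],\qquad S=\nu[\ell(y-\delta_G)],\qquad \gamma_m(x)=m^{-1}E\big(|S|^2/T\big).$$

Note that |S|²/T = T|δ_ν − δ_G|². Let ψ(t) = t log(e/t), with ψ(0) = 0. This function is increasing on [0,1].

**Lemma 1 (Basic inequality).** For every prior G and every m > 0, ∫γ_m dx ≤ 2ψ(Φ_m).

**Proof:** Since B_x(ν) = ν[ℓ|y−δ_G|²] − |S|²/T, we have mγ_m = B_x(mG) − EB_x(ν).

Let the points of ν arrive at rate m during the time interval [0,1], and let ν_s count those present at time s. Then μ_s = ν_s + (1−s)mG runs from mG to ν. Fix x with f_G(x) > 0. Between arrivals, B_x(μ_s) has derivative −mG[ℓ|y−δ_{μ_s}|²]. At an arrival it jumps by (2). When expectations are taken, the derivative cancels the first term of (2). Thus

$$\gamma_m(x)=\int_0^1E\,G\Big[\frac{\ell^2|y-\delta_{\mu_s}|^2}{\ell+\mu_s[\ell]}\Big]ds .$$

For fixed s, the integral of the integrand over x is at most 1. Because μ_s ≥ (1−s)mG, it is also at most Eφ(μ_s)/(m(1−s)). By (1) and E‖μ_s‖ = m, this is at most 2Φ_m/(1−s). Finally,

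$$\int_0^1\min\{1,\,2\Phi_m/(1-s)\}\,ds=\psi(2\Phi_m)\le2\psi(\Phi_m).$$

Q.E.D.

Identity (2) also gives the lower bound.

**Theorem 1 (Lower bound).** In the model of the introduction, r_n ≥ Φ_n/1500 for all n ≥ 1.

**Proof:** Fix G and put k = 20n. Draw the true prior from the Dirichlet process with parameter kG, and let θ_1, θ_2, … be a sample from it. Put

$$\mu_t=kG+\sum_{i\le t}\varepsilon_{\theta_i},\qquad M_t=k+t .$$

Given θ_1, …, θ_t, the next parameter has law μ_t/M_t (Ferguson (1973)). In particular Eμ_t = M_tG. The past X_i add no information, so the least average risk after t pairs is β_t = EB(μ_t)/M_t. The average Bayes risk of the true prior is at most β_{2n}. Hence r_n ≥ β_n − β_{2n}.

Integrating (2) over x and averaging θ over μ_t/M_t gives

$$\beta_t-\beta_{t+1}=\frac{E\varphi(\mu_t)}{M_t(M_t+1)} . \tag{3}$$

Let t ≤ 2n, so that M_t ≤ 1.1k. By (1) and (3), β_0 − β_t ≤ Φ_k/10. On the other hand,

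$$\beta_0-\beta_t=M_t^{-1}E\int\mu_t[\ell]\,|\delta_{\mu_t}-\delta_G|^2dx ,$$

and μ_t[ℓ] ≥ kf_G. Therefore E∫f_G|δ_{μ_t} − δ_G|²dx ≤ 0.11Φ_k.

Next, μ_t ≥ kG implies

$$\frac{\varphi_x(\mu_t)}k\ge\frac12\,G\Big[\frac{\ell^2|y-\delta_G|^2}{\ell+\mu_t[\ell]}\Big]-f_G|\delta_{\mu_t}-\delta_G|^2 .$$

Since Eμ_t[ℓ] ≤ 1.1kf_G, Jensen's inequality yields

$$E\varphi(\mu_t)\ge k\{\Phi_k(G)/2.2-0.11\,\Phi_k\}.$$

Choose G so that the right side is at least kΦ_k/3, which is at least nΦ_n/3. Summing (3) over n ≤ t < 2n gives r_n ≥ n·(nΦ_n/3)/(22n)² = Φ_n/1452. Q.E.D.

**Theorem 2 (Fundamental inequality).** There is an absolute constant C such that, in the model of the introduction,

$$r_n\le C\,\Phi_n\log(e/\Phi_n)\qquad\text{for all } n\ge1 .$$

**Amplification:** Let ω(a) = sup_G E[|y(θ) − δ_G(X)|²; Λ > a]. Then ω(n)/2 ≤ Φ_n ≤ ω(a) + a/n. By Theorems 1 and 2,

$$r_n\to0\quad\text{if and only if}\quad \omega(a)\to0\ \text{ as } a\to\infty .$$

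Large likelihood ratios are therefore an obstacle only when they occur together with uncertainty about y(θ).

The procedure will have the form (1−b)δ_ν + bδ_0. Here δ_0 is a default rule chosen before the data are seen, and b(x) is a weight chosen afterwards. Lemma 3 constructs δ_0 and Lemma 4 constructs b. First we need some moment inequalities. Fix an integer L ≥ 1 and write

$$w=\frac{\ell}{\ell+T},\qquad u_G=G\Big[\frac{\ell^2}{\ell+nf_G}\Big].$$

Observe that ℓ(1−w) = Tw.

**Lemma 2.** Let ν be Poisson with intensity nG. At each x with 0 < f_G < ∞:

(a) E G[ℓw|y − δ_G|²] ≤ γ_{n/2}.

(b) E(G[ℓ(1−w)] |δ_ν − δ_G|²) ≤ 2γ_{n/2}.

(c) f_G P(T < nf_G/2) ≤ 16u_G, and E G[ℓw] ≤ 18u_G.

(d) E{(T/n)(nG[w] − L)₊} ≤ f_G e^{1−L}.

**Proof:** Split ν by fair coin tosses into two independent Poisson processes. Denote their sums by S_1, T_1 and S_2, T_2. By the Cauchy–Schwarz inequality,

$$|S_1\pm S_2|^2/T\le|S_1|^2/T_1+|S_2|^2/T_2 . \tag{4}$$

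Each term on the right has mean (n/2)γ_{n/2}.

(a) By Mecke's formula, n times the left side equals E(ν[ℓ²|y−δ_G|²]/T). Averaging over the coin tosses shows that this is E(|S_1−S_2|²/T). Now apply (4).

(b) The left side equals E(G[w]|S|²/T). Put w_i = ℓ/(ℓ+T_i), so that w ≤ w_i. By (4),

$$G[w]\,|S|^2/T\le G[w_2]\,|S_1|^2/T_1+G[w_1]\,|S_2|^2/T_2 .$$

In each product the two factors are independent. Mecke's formula gives E G[w_i] ≤ 2/n, and (b) follows.

(c) The first claim is trivial if u_G > f_G/4. Otherwise let Z = ν[ℓ·nf_G/(ℓ+nf_G)]. Then Z ≤ T, EZ = n(f_G − u_G) ≥ 3nf_G/4, and Var Z ≤ n²f_Gu_G. Chebyshev's inequality proves the claim. For the second claim, note that G[ℓw] ≤ 2u_G when T ≥ nf_G/2, and that G[ℓw] ≤ f_G always.

(d) Since TG[w] ≤ f_G, it suffices to show that P(nG[w] > L) ≤ e^{1−L}. If this event is possible, there is τ > 0 with nG[ℓ/(ℓ+τ)] = L, and the event implies T < τ. Using 1 − e^{−z} ≥ z/(1+z),

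$$P(T<\tau)\le e\,Ee^{-T/\tau}=\exp\{1-nG[1-e^{-\ell/\tau}]\}\le e^{1-L}.$$

Q.E.D.

The function u_G measures the part of the marginal density that a sample of size n is likely to miss. The next lemma says that one rule serves for all priors on that part.

**Lemma 3.** There is a rule δ_0, depending only on the model, n and L, such that for every G

$$\int u_G|\delta_G-\delta_0|^2dx\le C(L\Phi_n+2^{-L}).$$

**Proof:** By the minimax theorem, it suffices to consider a random G taking finitely many values and to find a rule satisfying the bound on average. We use δ_H, where H is the mean of G. Put

$$v(a)=G\Big[\frac{\ell^2|y-a|^2}{\ell+nf_G}\Big].$$

Then ∫v(δ_G)dx ≤ Φ_n, and for every a

$$u_G|\delta_G-a|^2\le2v(\delta_G)+2v(a). \tag{5}$$

Only points with f_G > 0 contribute, and we divide them into three cases.

*Case 1: f_G ≥ f_H.* Here v(δ_H) ≤ G[ℓ²|y−δ_H|²/(ℓ+nf_H)]. The right side is linear in G, so its averaged integral is Φ_n(H). By (5), this case contributes at most 4Φ_n.

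*Case 2: 2^{−L}f_H ≤ f_G < f_H.* Choose j in {0, …, L} with f_G ≤ 2^{−j}f_H ≤ 2f_G, and let μ_j = n(G + 2^{−j}H). Then

$$|\delta_G-\delta_H|\le2|\delta_G-\delta_{\mu_j}|,\qquad v(\delta_{\mu_j})\le3\varphi_x(\mu_j)/n .$$

By (5), the integrand is at most 8v(δ_G) + (24/n)Σ_{i=0}^{L} φ_x(μ_i). The measures μ_i do not depend on x. By (1), the integral is at most CLΦ_n.

*Case 3: f_G < 2^{−L}f_H.* Since u_G ≤ f_G, this case contributes at most 2^{−L}. Q.E.D.

From now on we set δ_ν = δ_0 where T = 0, and write Δ = |δ_ν − δ_0|². Roughly, using the plug-in rule at x costs ΔG[ℓw], and using the default costs ΔT/n. The next lemma chooses between them without knowledge of G.

**Lemma 4.** Let ν be any counting measure with N < ∞ points. For a prior H put

$$A(H)=\int H[\ell w|y-\delta_0|^2]\,dx+\int (T/n)\,(nH[w]-L)_+\,dx .$$

There is a measurable function b with values in [0,1] such that, for every H,

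$$\int\Delta\,\{(1-b)H[\ell w]+bT/n\}\,dx\le C\{(1+N/n)L\Phi_n+2^{-L}+A(H)\}.$$

**Proof:** The functional A is finite and convex. By the minimax theorem we may therefore let b depend on H. Put

$$U=H[\ell w],\qquad V=H[\ell w|y-\delta_0|^2],\qquad \mu_j=\nu+2^{-j}nH .$$

We must bound ∫Δ min(U, T/n)dx.

Fix x with T > 0 and U > 0. Let s = min{1, T/(nf_H)}, and choose j ≥ 0 so that t = 2^{−j} lies in (s/2, s]. For i = j, j+1 we have μ_i[ℓ] ≤ 2T. Hence φ_x(μ_i) ≥ (tn/4)H[ℓw|y − δ_{μ_i}|²], and so

$$U|\delta_{\mu_i}-\delta_0|^2\le 8\varphi_x(\mu_i)/(tn)+2V .$$

Also

$$\delta_{\mu_{j+1}}-\delta_\nu=q\,(\delta_{\mu_j}-\delta_\nu),\qquad q=\frac{T+tnf_H}{2T+tnf_H}\le\frac23 .$$

Solving for δ_ν gives |δ_ν − δ_0| ≤ 3|δ_{μ_{j+1}} − δ_0| + 2|δ_{μ_j} − δ_0|. With p_j = {φ_x(μ_j) + φ_x(μ_{j+1})}/n, we conclude that

$$\Delta U\le C(2^jp_j+V). \tag{6}$$

At least one of the following cases holds.

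*Case 1: nH[w] > 2L.* Then ΔT/n ≤ (T/n)(nH[w] − L)₊.

*Case 2: j > L.* Then s < 1, and ΔT/n ≤ sf_H ≤ 2^{−L}f_H.

*Case 3: 2^j ≤ 8L.* We use (6) as it stands.

*Case 4: nH[w] ≤ 2L, j ≤ L and 2^j > 8L.* Now s < 1/(4L), so

$$f_H=U+TH[w]\le U+2Lsf_H\le U+f_H/2 .$$

Thus T/n = sf_H ≤ 4tU, and (6) gives ΔT/n ≤ C(p_j + V).

In all cases,

$$\Delta\min(U,T/n)\le C\Big\{\sum_{i\ge0:\,2^i\le8L}2^ip_i+\sum_{i=0}^{L}p_i+V\Big\}+2^{-L}f_H+(T/n)(nH[w]-L)_+ .$$

By (1), ∫p_i dx ≤ 2(1 + N/n)Φ_n. The coefficients of the p_i inside the braces sum to at most 18L. Integrating over x completes the proof. Q.E.D.

**Proof of Theorem 2:** Suppose first that Θ is countable and that we observe a Poisson sample ν with intensity nG. There are only countably many possible samples, so the choice of b in Lemma 4 is measurable in ν. Put

$$\hat\delta=(1-b)\delta_\nu+b\,\delta_0 .$$

By convexity, its regret is at most

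$$E\int\{(1-b)f_G|\delta_\nu-\delta_G|^2+b\,f_G|\delta_0-\delta_G|^2\}\,dx .$$

Write z = |δ_0 − δ_G|². Since f_G = G[ℓ(1−w)] + G[ℓw],

$$f_G|\delta_\nu-\delta_G|^2\le G[\ell(1-w)]\,|\delta_\nu-\delta_G|^2+2zG[\ell w]+2\Delta G[\ell w].$$

Distinguishing whether or not T < nf_G/2,

$$f_Gz\le f_Gz\,I\{T<nf_G/2\}+4|S|^2/(nT)+4\Delta T/n .$$

By Lemma 2(b) and (c), the terms without Δ contribute at most ∫(2γ_{n/2} + 4γ_n + 52u_Gz)dx. The terms with Δ are bounded by Lemma 4 with H = G. In that bound EN = n, and Lemma 2(a), (c) and (d) give

$$EA(G)\le\int(2\gamma_{n/2}+36u_Gz)\,dx+e^{1-L}.$$

Now apply Lemmas 1 and 3, with Φ_{n/2} ≤ 2Φ_n. For every G the regret is at most C{ψ(Φ_n) + LΦ_n + 2^{−L}}. The choice L = ⌈log₂(1/Φ_n)⌉ gives Cψ(Φ_n). If Φ_n = 0, let L → ∞.

To pass to a sample of size n, draw N from the Poisson law with mean n conditioned on N ≤ n, and use the first N parameters. The conditioning event has probability at least 1/2 and the regret given N is nonnegative. Hence the bound at most doubles.

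Finally let Θ be general, and let η > 0. Since L¹(dx) and K are separable, there is a measurable map θ → θ′ into a countable subset of Θ with

$$\int|f(x|\theta)-f(x|\theta')|\,dx\le\eta,\qquad |y(\theta)-y(\theta')|\le\eta .$$

Replacing θ by θ′ changes the risk of every rule by at most 3η. Restricting the model to the countable subset does not increase Φ_n. The procedure applied to the θ_i′ therefore has regret at most Cψ(Φ_n) + 6η. Let η → 0. Q.E.D.

**Example 1 (The logarithm is needed).** Let 2 ≤ k ≤ n, η = 2^{−k−1} and D = 16n. Take Θ = {0, 1, …, D}, with y(0) = 0 and y(j) = 1 for j ≥ 1. The sample space contains the points (i, j), for 1 ≤ i ≤ k and 1 ≤ j ≤ D. Such a point has probability η/D under θ = 0, probability 2^iη under θ = j, and probability zero otherwise. The remaining mass is placed on two further points, one used by θ = 0 and the other by all θ ≥ 1.

For a prior with masses g_j, put p = g_0η/D and q = g_j2^iη. At (i, j), the parameter j contributes at most qp²/(p+q)² ≤ min(q, p²/q) to Φ_n(G). These terms sum over i to at most 4p. The parameter 0 contributes at most η/(Dn) at each (i, j). Hence Φ_n ≤ 4η + kη/n ≤ 5η.

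Now give mass 1/2 to θ = 0, and spread the rest uniformly on a uniformly random subset of {1, …, D} of size 2n. The Bayes risk of this prior is at most 2nkp = kη/16. After n observations, at least D − n values j are unseen, and each has predictive probability at least 1/(4D). For those j the predictive law has q ≥ p, so each point (i, j) contributes at least p/2 to the average risk of any procedure. That risk is therefore at least 15kη/64. It follows that

$$r_n\ge kη/6\ge c\,\Phi_n\log(e/\Phi_n)$$

for an absolute constant c > 0.

**Example 2 (The plug-in rule can fail).** Let θ and X be positive integers and let y(θ) be the parity of θ. Fix a law Q with all Q_x > 0. With probability 1/2 let X = θ, and otherwise draw X from Q.

At x, the parameter θ = x contributes to Φ_n(G) at most

$$g_x\Big(\frac{Q_x}{g_x+Q_x}\Big)^2\min\Big\{1,\frac{2}{n(g_x+Q_x)}\Big\}\le\min(Q_x,2/n).$$

The other parameters together contribute at most Q_x/(2n). Conversely, for G = Q/2 + (ε_1+ε_2)/4, each x ≥ 3 contributes at least Q_x/(288(1+nQ_x)). So for fixed Q, the order of Φ_n is Σ_x min(Q_x, 1/n), and r_n → 0. If Q_x is proportional to x^{−1/α} with 0 < α < 1, this order is n^{α−1}.

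Now let G be uniform on {D+1, …, 3D}, and let D → ∞. The Bayes risk is at most 1/8 + o(1). The plug-in rule is constant away from the sampled parameters, so its risk is at least 1/4 − o(1). Its maximum regret is thus at least 1/8 for every n.

**Example 3 (A signal in Brownian noise).** Let X(t) = ∫₀ᵗθ(s)ds + σW(t) on [0,1], where W is Brownian motion. Let y(θ) = θ range over the ball of radius 1/2 in L²[0,1]. By Jensen's inequality,

$$E\Lambda\le\iint \exp\{|\theta-\theta'|^2/\sigma^2\}\,G(d\theta)G(d\theta')\le e^{1/\sigma^2}.$$

For fixed σ, Theorem 2 gives r_n = O(n⁻¹ log n).

In Robbins' setting the minimax regret is at least 1/4 for every n. To see this, let the prior be a unit mass at e_J/2, where e_1, …, e_D are orthonormal and J is uniform. Its Bayes risk is zero. Given n+1 paths, the largest posterior probability of a value of J tends to zero in probability as D → ∞, by the law of large numbers. The least average risk therefore tends to 1/4.

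**Example 4 (Normal noise).** Let Θ = [0,1]^d, y = θ/√d, and X ~ N(θ, σ²I) with 0 < σ ≤ 1. We show that Φ_n has order σ²/(1+nσ^d), with constants depending only on d.

Let p(x) be the projection of x on the cube, let h(x) = f(x|p(x)) = max_θ f(x|θ), and let a(x) = E[θ|x]. The posterior covariance has trace σ² div a. Also σ²∇h = −(x−p)h and ⟨x−p, a−p⟩ ≤ 0. Two integrations by parts give

$$nd\,\Phi_n(G)\le\sigma^2\!\int h\,\mathrm{div}\,a=\int h\,\langle x-p,a\rangle\le\int h\,\langle x-p,p\rangle=\sigma^2\!\int h\,\mathrm{div}\,p\le d\sigma^2\Big(1+\frac1{\sigma\sqrt{2\pi}}\Big)^d .$$

In addition Φ_n ≤ σ², and the upper bound follows.

For the lower bound take G uniform, so that f_G ≤ 1. Restrict the integral defining Φ_n(G) to x in the cube and |θ − x| ≤ σ. There ℓ has order σ^{−d}, and the integral of |θ − a(x)|² over such θ is at least a constant times σ^{d+2}.

Upper bounds of order σ^{2−d}/n, up to powers of log n, are known from Zhang et al. (2024). Here the general theorems give the rate within one logarithm for all priors on the cube.

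## Section 3. Monotone likelihood ratio.

For most of the classical one parameter families the logarithm can be removed, and the plug-in rule itself succeeds. Let θ and X be real and y(θ) = θ. We no longer assume that θ is bounded. Suppose that

$$f(x'|\theta)f(x|\theta')\le f(x|\theta)f(x'|\theta')\qquad\text{for }\theta<\theta',\ x<x'. \tag{7}$$

This covers one parameter exponential families and location families with log-concave density. It allows the support to depend on θ and the densities to be discontinuous. It implies that ∫g(x)f(x|θ)dx is nondecreasing in θ for every bounded nondecreasing g.

Let δ_n(x) be the mean of the empirical posterior, which gives θ_i mass proportional to f(x|θ_i). If all these likelihoods vanish, we use a unit mass instead. It is placed at the largest θ_i with P(X < x | θ_i) = 1, or at the smallest θ_i if there is none.

**Theorem 3.** Assume (7) and Eθ² < ∞. Let D be the range of n+1 independent draws from G. Then

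$$E(\delta_n(X)-\delta_G(X))^2\le\frac{4\,ED^2}{n+1}.$$

**Proof:** Take n+1 independent parameters, and write ℓ_i = f(x|θ_i) and T = Σℓ_i. Let π be the empirical posterior from all of them, and π_i the one obtained by omitting θ_i. Denote their means by δ and δ^{(i)}.

The rule δ minimizes Σ_i∫ℓ_i(θ_i − a(x))²dx over all rules a. The mean of this minimum is therefore at most (n+1)R_G(δ_G). By symmetry, n+1 times the regret is at most

$$E\sum_i\int\ell_i\{(\theta_i-\delta^{(i)})^2-(\theta_i-\delta)^2\}\,dx\le E\Big(2D\sum_i\int\ell_i|\delta^{(i)}-\delta|\,dx\Big).$$

Moreover |δ^{(i)} − δ| ≤ ∫|π_i(t,∞) − π(t,∞)|dt, where t runs between the least and the greatest parameter. It thus suffices to prove that for each such t

$$\sum_i\int\ell_i\,|\pi_i(t,\infty)-\pi(t,\infty)|\,dx\le2 . \tag{8}$$

We first examine the convention for vanishing likelihoods. Suppose that at x we have ℓ_i > 0 and all other ℓ_j = 0. By (7), each θ_j < θ_i puts all its mass to the left of x, and each θ_j > θ_i puts all its mass to the right. So π_i is a unit mass at a neighbor of θ_i in the ordered sample.

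Number the parameters not exceeding t as θ_1 ≥ θ_2 ≥ … ≥ θ_p, and let q be the sum of the remaining likelihoods. Put d_0 ≡ 1 and

$$d_i=\frac{q}{q+\ell_1+\dots+\ell_i},\qquad 1\le i\le p .$$

By (7), d_i is nondecreasing in x on the set where its denominator is positive. Extend it from that set to a nondecreasing function on the line with values in [0,1]. We claim that wherever ℓ_i > 0,

$$0\le\pi_i(t,\infty)-\pi(t,\infty)\le d_{i-1}-d_i .$$

If q > 0, the middle term is qℓ_i/(T(T−ℓ_i)). The right side is the same expression with T replaced by q + ℓ_1 + … + ℓ_i, which is no larger than T. If q = 0, then d_i = π(t,∞) = 0. In that case π_i(t,∞) = 0 as well, unless the convention is used and i = 1, and then d_0 − d_1 = 1. This proves the claim.

For i ≥ 2 we have ∫ℓ_i d_{i−1}dx ≤ ∫ℓ_{i−1}d_{i−1}dx, because θ_i ≤ θ_{i−1} and d_{i−1} is nondecreasing. The sum therefore telescopes:

$$\sum_{i=1}^p\int\ell_i(d_{i-1}-d_i)\,dx\le\int\ell_1d_0\,dx=1 .$$

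Reversing the order of both θ and x gives the same bound for the parameters exceeding t. This proves (8). Q.E.D.

**Comment 1.** The bound tends to zero for every prior with finite variance. If E|θ|^p < ∞ for some p > 2, it is at most 16(E|θ|^p)^{2/p}(n+1)^{−1+2/p}. If Θ ⊂ [0,1], Theorems 1 and 3 give

$$\frac{\Phi_1}{1500\,n}\le r_n\le\frac4{n+1}.$$

Here Φ_1 > 0 as soon as two members of the family are not mutually singular. When X is independent of θ and Θ = {0,1}, we have Φ_n = 1/(4(n+1)). So Theorem 1 can be improved only in its constant.

**Comment 2.** We can now make Meeden's comparison for families satisfying (7) with θ in [0,1].

With the pairs and the known family, the regret is at most 4/(n+1).

With the pairs alone, no procedure can guarantee a regret of smaller order than n^{−2/3} over all such families. Indeed, if θ is 0 or 1 and X is marginally uniform, E[θ|x] may be any nondecreasing function with values in [1/4, 3/4]. The usual hypercube bound for monotone regression then applies, with about n^{1/3} steps of height about n^{−1/3}.

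With the known family alone, the regret has order n⁻¹(log n/log log n)² in the normal case, by the results cited in the introduction. For one Bernoulli trial it does not tend to zero, since the priors ε_{1/2} and (ε_0+ε_1)/2 give the same law of X and different Bayes rules.

## Conclusions:

For a known dominated model and a bounded estimand, the minimax regret from n past pairs is determined by Φ_n up to a factor log(e/Φ_n), and this factor is sometimes present. Under monotone likelihood ratio, the plug-in rule has regret O(1/n) for bounded θ, with a constant that does not depend on the family. Several questions remain.

1. For which models does r_n have exactly the order of Φ_n?
2. When can the default rule and the weight b be computed efficiently?
3. Is there a similar formula for unbounded estimands, or for losses other than squared error?
4. How does the answer change when the likelihood is known only to lie in a given class?

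## REFERENCES

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32, 405–431.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Dou, Z., Kotekal, S., Xu, Z. and Zhou, H. H. (2024). From optimal score matching to optimal sampling. Preprint.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* 39, 42–47.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 76–102.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

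Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 157–163.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11, 2635–2670.

Spiegelman, C. (1977). Consistent window estimation of a nonlinear regression function with moment inequalities. FSU Statistics Report M413.

Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *Proc. Conference on Learning Theory.*

Zhang, K., Yin, H., Liang, F. and Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *Proc. International Conference on Machine Learning.*
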